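# Star Entropy: Minimax Label Complexity of Offline Policy Learning from Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many reward labels are needed in offline policy learning from observations (PLfO). The learner has $n$ transitions with actions but no rewards, and $m$ transitions with exact rewards but no actions. The guarantee for MAHALO (Li et al., 2023) decays as $n^{-1/3}+m^{-1/3}$ and measures the reward class by a covering number. Under the same assumptions, we prove a bound whose dynamics term decays as $n^{-1/2}$ and whose reward term is governed by a combinatorial quantity, the *star entropy*. With a bounded density ratio, the reward term is of order $1/m$ for finite and linear classes. We then show that this term is minimax optimal for each individual reward class: up to a universal constant for binary rewards, and up to one logarithm for any bounded class. The learner needs no knowledge of coverage and retains robust policy improvement.

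## 1 Introduction

Logged transitions are often plentiful, while rewards must be annotated one at a time. Offline PLfO (Li et al., 2023) captures this by separating a dynamics dataset from a reward dataset, each with its own partial coverage. The main theorem of that work bounds the regret of MAHALO against a comparator policy by

$$
\frac{1}{1-\gamma}\,O\!\left(V_{\max}\Big(\frac{C_1d_{\mathcal F,\mathcal G,\Pi}}{n}\Big)^{1/3}+R_{\max}\Big(\frac{C_2d_{\mathcal G}}{m}\Big)^{1/3}\right)+\text{off-support errors}. \tag{1}
$$

Here $C_1,C_2$ measure coverage by the two datasets, and $d_{\mathcal F,\mathcal G,\Pi},d_{\mathcal G}$ are log covering numbers.

Square-root rates for pessimistic learners are by now well understood (Xie et al., 2021; H. Zhu et al., 2023), including when the reward is learned (Hu et al., 2023; Ren and Xie, 2026). They do not settle the cost of labels in PLfO. Labels in this model are exact, so faster rates are possible. However, the theory of noiseless prediction does not give the answer either. We will see a reward class that can be predicted with error $1/m$, yet on which every offline learner has constant regret.

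**Table 1.** Regret bounds with a learned reward. Coverage and horizon factors are omitted.

| Result | Setting | Dynamics term | Reward term |
|---|---|---|---|
| Li et al. (2023) | general classes | $n^{-1/3}$ | $(d_{\mathcal G}/m)^{1/3}$ |
| Hu et al. (2023) | linear MDPs | $n^{-1/2}$ | $m^{-1/2}$ |
| Ren and Xie (2026) | one dataset with noisy trajectory labels | $n^{-1/2}$ | $m^{-1/2}$, with $m=n$ |
| Theorem 4.3(b) | as in Li et al. | $n^{-1/2}$ | at most $(d_{\mathcal G}/m)^{1/2}$ |
| Theorem 4.3(a) | as in Li et al., bounded ratio to the label distribution | $n^{-1/2}$ | $\frac1m\int\Gamma_t\,dt$, with a lower bound for every class |

We make two contributions. First, we replace (1) by a bound in terms of the star entropy $\Gamma_t$. This quantity counts the sets on which a reward can deviate by $t$ while matching every other label. Second, we prove a lower bound that holds for every reward class and every learner. If the labels cover the comparator with density ratio $C_2$, and $k=\lceil m/C_2\rceil$, the two results say that with abundant dynamics data

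$$
\sup_{t>0}\frac{t\,\Gamma_t(k)}{k}\;\lesssim\;(1-\gamma)\cdot\text{minimax regret}\;\lesssim\;\int_0^{R_{\max}}\frac{\Gamma_t(k)}{k}\,dt ,
$$

with both sides taken at the worst reward in the class. The two sides coincide for binary rewards and always differ by a factor of at most $1+\ln k$. We do not remove this factor for arbitrary real-valued classes. Our results are statistical, and we make no claims about computation or about noisy labels. Appendix A discusses earlier work and the origin of the tools we use.

## 2 Preliminaries

**Markov decision process.** The state space $\mathcal S$ and action space $\mathcal A$ are countable. The MDP has kernel $P$, initial distribution $d_0$, discount $\gamma\in[0,1)$ and reward $R:\mathcal S\times\mathcal S\to[0,R_{\max}]$. Put $V_{\max}=R_{\max}/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$ and normalized discounted occupancy $d^\pi$. Its transition occupancy is $p^\pi(s,s')=\sum_a d^\pi(s,a)P(s'|s,a)$.

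**Notation.** We write $\langle q,h\rangle=\sum_xq(x)h(x)$, so $(1-\gamma)J(\pi)=\langle p^\pi,R\rangle$. For two measures, $q\setminus q'=\max(q-q',0)$. For functions $f(s,a)$ and $g(s,s')$, let

$$
f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a),\qquad (\mathcal P^\pi f)(s,a)=\gamma\,\mathbb E[f(s',\pi)\mid s,a],\qquad \bar g(s,a)=\mathbb E[g(s,s')\mid s,a].
$$

The notation $O(\cdot)$ hides only universal constants.

**Function classes.** The learner has a policy class $\Pi$, a critic class $\mathcal F$ with values in $[0,V_{\max}]$, and a reward class $\mathcal G$ with values in $[0,R_{\max}]$. Covers are subsets of the class being covered. We write $\mathcal N_\infty$ for covering numbers in the supremum norm, and $\mathcal N_{\infty,1}$ for the metric $\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.

## 3 Star Entropy: What Exact Labels Leave Undecided

### 3.1 Problem Formulation

We use the data model of Li et al. (2023). The dynamics dataset $\mathcal D_{\mathcal A}$ has $n$ i.i.d. triples with $(s,a)\sim d^\mu$ and $s'\sim P(\cdot|s,a)$. We also write $\mu$ for the behavior occupancy $d^\mu$. The reward dataset $\mathcal D_R$ has $m$ i.i.d. transitions $(s,s')$ from an arbitrary unknown distribution $\nu$, each labeled with $r=R(s,s')$. The two datasets may depend on each other.

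A transition may lack a label by chance, or because $\nu$ never produces it. The next definition counts the sets on which the reward can differ from $R$ without changing any other label.

**Definition 3.1 (Star entropy).** Let $R\in\mathcal G$, let $t>0$, and let $X$ be a finite set of transitions. A set $T\subseteq X$ is a *lower $t$-star in $X$* if, for every $B\subseteq T$, some $g\in\mathcal G$ satisfies

$$
g\le R-t\ \text{ on }B,\qquad g=R\ \text{ on }X\setminus B .
$$

*Upper* $t$-stars are defined with $g\ge R+t$ on $B$. Let $\Gamma_t^-(k)$ be the logarithm of the largest number of lower $t$-stars in a set $X$ with $|X|\le k$, and define $\Gamma_t^+(k)$ likewise for upper stars. For $j\in\{1,2\}$, put

$$
\Psi_j^\pm(k)=\frac1k\int_0^{R_{\max}}j\,t^{j-1}\,\Gamma^\pm_t(k)\,dt,\qquad \Phi^\pm(k)=\sup_{t>0}\frac{t\,\Gamma_t^\pm(k)}{k}.
$$

The empty set is always a star, and every subset of a star is a star. All these quantities depend on the center $R$.

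### 3.2 Relation to Existing Complexity Measures

**Lemma 3.2.** For either sign, the following hold.

1. $\Gamma_t(k)\le k\ln2$. Moreover, $\Gamma_t(k)$ is nonincreasing in $t$, and nondecreasing and subadditive in $k$.
2. $\Gamma_t(k)\le\ln\mathcal N_\infty(\mathcal G,t/3)$. Hence $\Psi_j(k)\le(3R_{\max}/k)^j+R_{\max}^j\ln\mathcal N_\infty(\mathcal G,R_{\max}/k)/k$.
3. $\Phi(k)\le\Psi_1(k)\le(1+\ln k)\Phi(k)$. If all values of $\mathcal G$ are multiples of $R_{\max}/K$ for an integer $K$, then also $\Psi_1(k)\le(1+\ln K)\Phi(k)$.

Star entropy can be much smaller than metric entropy. If distinct members of $\mathcal G$ differ at every transition, then $\Gamma_t\le\ln2$, however large the class is.

## 4 Pessimism with Exact Labels

### 4.1 Solution Concept

MAHALO lets an adversary choose a critic and a reward, and penalizes both for disagreeing with the data. Since labels are exact, we allow the adversary no error on them. It must choose from

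$$
\mathcal G_R=\{g\in\mathcal G:\ g(s,s')=r\text{ for all }(s,r,s')\in\mathcal D_R\}.
$$

We also impose Bellman consistency as a constraint, following Xie et al. (2021). The result is the constrained game that Li et al. use to motivate their penalized one, with reward tolerance zero. Our contribution is its analysis.

### 4.2 Model-Free Realization

Let $\iota=1$ select relative pessimism and $\iota=0$ select absolute pessimism. The latter assumes that $d_0$ is known. Define

$$
\mathcal L_1(\pi,f)=\mathbb E_\mu[f(s,\pi)-f(s,a)],\qquad \mathcal L_0(\pi,f)=(1-\gamma)\,\mathbb E_{s\sim d_0}f(s,\pi).
$$

Let $\mathbb E_n$ be the average over $\mathcal D_{\mathcal A}$. Let $\widehat{\mathcal L}_1$ be the empirical version of $\mathcal L_1$, and let $\widehat{\mathcal L}_0=\mathcal L_0$. With $y=g(s,s')+\gamma f(s',\pi)$, the estimated Bellman error is

$$
\mathcal E(\pi,f,g)=\mathbb E_n(f-y)^2-\inf_{f'\in\mathcal F}\mathbb E_n(f'-y)^2 .
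$$

Fix $\eta\in(0,1]$ and $\delta\in(0,1/7)$. Suppose that $N_{\mathcal F}=\mathcal N_\infty(\mathcal F,\eta V_{\max})$, $N_{\mathcal G}=\mathcal N_\infty(\mathcal G,\eta R_{\max})$ and $N_\Pi=\mathcal N_{\infty,1}(\Pi,\eta)$ are finite, and put

$$
\epsilon_0=V_{\max}^2\Big(\eta+\frac{\ln(N_{\mathcal F}N_\Pi/\delta)}n\Big),\qquad \epsilon_\mu=\epsilon_0+\frac{R_{\max}^2\ln N_{\mathcal G}}{n}.
$$

The learner solves

$$
\begin{aligned}
\hat\pi&\in\arg\max_{\pi\in\Pi}\ \widehat{\mathcal L}_\iota(\pi,f^\pi)\\
\text{s.t.}\quad (f^\pi,g^\pi)&\in\arg\min\big\{\widehat{\mathcal L}_\iota(\pi,f):\ f\in\mathcal F,\ g\in\mathcal G_R,\ \mathcal E(\pi,f,g)\le16\epsilon_0\big\}.
\end{aligned} \tag{2}
$$

We assume the extrema are attained, since solving each to accuracy $\sqrt{\epsilon_0}$ changes only constants. If a feasible set is empty, the output is arbitrary. The game uses neither the coverage constants nor the complexity of $\mathcal G$.

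#### 4.2.1 Theoretical Properties

The assumption and the coefficients below are those of Li et al.

**Assumption 4.1 (Realizability and completeness).** We have $\mu\in\Pi$, $R\in\mathcal G$, and $Q^\pi\in\mathcal F$ for all $\pi\in\Pi$. Also, $\inf_{f'\in\mathcal F}\|f'-\bar g-\mathcal P^\pi f\|_{2,\mu}=0$ for all $f\in\mathcal F$, $g\in\mathcal G$ and $\pi\in\Pi$.

**Definition 4.2 (Transfer coefficients).** Let $\rho$ be a distribution on $\mathcal S\times\mathcal A$. Then $\mathcal C(\rho;\mu,\mathcal F,\mathcal G,\pi)$ is the least $C$ such that $\|\bar g+\mathcal P^\pi f-f\|_{2,\rho}^2\le C\|\bar g+\mathcal P^\pi f-f\|_{2,\mu}^2$ for all $f,g$. Likewise, $\mathcal C(\rho;\nu,\mathcal G)$ is the least $C$ such that $\|\bar g-\bar R\|_{2,\rho}^2\le C\|g-R\|_{2,\nu}^2$ for all $g$.

**Theorem 4.3.** Suppose Assumption 4.1 holds and $\hat\pi$ solves (2). Fix a comparator $\pi\in\Pi$, a distribution $\rho$, and $C_1\ge1$ with $\mathcal C(\rho;\mu,\mathcal F,\mathcal G,\pi)\le C_1$. For either choice of $\Lambda$ below, with probability at least $1-7\delta$,

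$$
J(\pi)-J(\hat\pi)\le\frac{O(\sqrt{C_1\epsilon_\mu})+\Lambda}{1-\gamma}+\underbrace{\frac{\langle d^\pi\setminus\rho,\ \bar g^\pi+\mathcal P^\pi f^\pi-f^\pi\rangle}{1-\gamma}}_{\text{off-support error (dynamics)}} .
$$

**(a)** For any $1\le C_2\le m$, with $k=\lceil m/C_2\rceil$,

$$
\Lambda=16\Big(\Psi_1^-(k)+\iota\Psi_1^+(k)+\frac{R_{\max}\ln(2/\delta)}{k}\Big)+\big\langle|p^\pi-\iota p^\mu|\setminus C_2\nu,\ |R-g^\pi|\big\rangle .
$$

**(b)** For any distribution $\rho'$ with $\mathcal C(\rho';\nu,\mathcal G)\le C_2$,

$$
\Lambda=4\sqrt{C_2\Big(\Psi_2^-(m)+\Psi_2^+(m)+\frac{R_{\max}^2\ln(2/\delta)}{m}\Big)}+\big\langle|d^\pi-\iota\mu|\setminus\rho',\ |\bar R-\bar g^\pi|\big\rangle .
$$

To compare with (1), take $\iota=1$, $\eta=1/n$ and $\rho'=\rho$. By Lemma 3.2, part (b) implies (1) with both cube roots replaced by square roots, and with off-support errors of the same form. Part (a) goes further. When $|p^\pi-\iota p^\mu|\le C_2\nu$, its off-support error vanishes and

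$$
\Lambda=O(R_{\max}C_2d_{\mathcal G}/m),\qquad d_{\mathcal G}=\ln\big(\mathcal N_\infty(\mathcal G,R_{\max}/m)/\delta\big).
$$

The star entropy often gives a smaller bound still.

The square root in (b) cannot be avoided under that coefficient alone. Consider one initial state with two absorbing branches, and two rewards. Each reward pays $\Delta=R_{\max}\sqrt{C_2/(2m)}$ per step on a different branch and $0$ on the other, where $C_2\le m$. Let $\nu$ put mass $1/(2m)$ on one further transition where the rewards differ by $R_{\max}$, and the rest where they agree. The coefficient equals $C_2$. With probability at least $1/2$ the labels do not distinguish the two rewards, so any learner has expected regret at least $\Delta/(4(1-\gamma))$ under one of them.

The relative version is also safe, at a rate that does not involve the labels.

**Proposition 4.4 (Robust policy improvement).** Let $\iota=1$, and replace $16\epsilon_0$ in (2) by any threshold in $[16\epsilon_0,\infty]$. Under the realizability part of Assumption 4.1, for any $\nu$ and any $m\ge0$, with probability at least $1-2\delta$,

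$$
J(\mu)-J(\hat\pi)\le O(\sqrt{\epsilon_0})/(1-\gamma).
$$

#### 4.2.2 Optimality for Every Reward Class

Let $\mathcal G_0$ be any class of functions from a set $\mathcal Z$ to $[0,R_{\max}]$. We say that a problem is *built on* $\mathcal G_0$ if each transition has either a known constant reward or a known feature $\phi(s,s')\in\mathcal Z$. On transitions of the second kind, the members of $\mathcal G$ are the functions $g_0\circ\phi$ with $g_0\in\mathcal G_0$. Definition 3.1 applies to $\mathcal G_0$ with $X\subseteq\mathcal Z$. The *relevant signs* are $-$ when $\iota=0$, and both $-$ and $+$ when $\iota=1$.

**Theorem 4.5.** There is a universal $c>0$ with the following property. Fix $\mathcal G_0$, a center $R_0\in\mathcal G_0$, $t\in(0,R_{\max}]$, $\gamma$, $\iota$, a relevant sign, and $2\le C_2\le m$. Let $k=\lceil m/C_2\rceil$. There is a finite problem built on $\mathcal G_0$, with known dynamics and known $\mu$, such that for every $n$ and every learner,

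$$
\mathbb E\big[J(\pi)-J(\hat\pi)\big]\ \ge\ \frac{c}{1-\gamma}\cdot\frac{t\,\Gamma_t^\pm(k)}{k}
$$

for some $R$, $\nu$ and $\pi$ that satisfy Assumption 4.1, $d^\pi\le(8R_{\max}/t)\mu$ and $|p^\pi-\iota p^\mu|\le C_2\nu$. Here $\Gamma_t^\pm$ is the star entropy of $\mathcal G_0$ at $R_0$.

To combine the two theorems, fix a finite problem built on $\mathcal G_0$ and a finite $C_1$. Take the minimax expected regret over all $(R,\nu,\pi)$ that satisfy Assumption 4.1, $d^\pi\le C_1\mu$ and $|p^\pi-\iota p^\mu|\le C_2\nu$, and take its $\limsup$ as $n\to\infty$. Let $\mathfrak R_\iota$ be the supremum of this quantity over problems and over $C_1$, with $\gamma$ fixed. Let $\Phi^*$ and $\Psi^*$ be the suprema of $\Phi^\pm(k)$ and $\Psi_1^\pm(k)$ over centers and relevant signs.

**Corollary 4.6.** For every $\mathcal G_0$ and $2\le C_2\le m$,

$$
c\,\Phi^*\ \le\ (1-\gamma)\,\mathfrak R_\iota\ \le\ 48\,\Psi^*\ \le\ 48(1+\ln k)\,\Phi^* .
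$$

The upper bound is attained by (2). If $\mathcal G_0$ takes values in $\{0,R_{\max}\}$, then $\Psi^*=\Phi^*$.

#### 4.2.3 Adaptation to the Structure of the Reward Class

In these examples $R_{\max}=1$, and we report $(1-\gamma)\mathfrak R_\iota$.

**Linear rewards.** Let $\mathcal G_0$ lie in a vector space of dimension $D$. The differences $g-R$ that witness the singleton stars in $X$ are linearly independent, so at most $D$ points belong to stars. Thus $\Gamma_t\le D\ln2$, and the regret is $O(C_2D/m)$.

**Sparse hazards and sparse goals.** Let $\mathcal Z$ be infinite and $1\le d\le k$. For the hazard class $\{1-\mathbb 1_B:|B|\le d\}$, all stars have size at most $d$. Around the constant function $1$, every set of that size is a lower star. The regret is therefore $\Theta(\frac dk\ln\frac{ek}{d})$. The logarithm is necessary here, although prediction avoids it (Hanneke, 2016).

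For the goal class $\{\mathbb 1_B:|B|\le d\}$, the lower stars are subsets of the true goal set. The regret is $\Theta(d/k)$ for $\iota=0$ and $\Theta(\frac dk\ln\frac{ek}d)$ for $\iota=1$.

**Lipschitz rewards.** Let $\mathcal G_0$ consist of the $1$-Lipschitz functions from $([0,1]^D,\ell_\infty)$ to $[0,1]$, with $D\ge2$. Bound (1) is vacuous for this class. A point in a $t$-star is at distance at least $t/2$ from all other points of $X$. Hence $\Gamma_t(k)\le\min\{k,(3/t)^D\}$, and $\Psi_1\le6k^{-1/D}$.

Conversely, let $i=\lfloor k^{1/D}\rfloor$. A grid of $i^D$ points with spacing $1/i$ is a star at scale $t=1/(2i)$ around the constant $1/2$. The witnesses are $1/2-(t-\operatorname{dist}(\cdot,B))_+$. So the regret is $\Theta((C_2/m)^{1/D})$, with constants depending on $D$.

**Predictable rewards.** The following class adapts an example of Daniely et al. (2015). For each finite $B\subset\mathbb N$, let $g_B=1$ off $B$ and $g_B=c_B$ on $B$, where the numbers $c_B\in[0,1/2]$ are distinct. One label inside $B$ identifies $g_B$. A predictor that outputs $1$ until it sees such a label has expected absolute error at most $\max_uu(1-u)^m\le1/m$. Yet $\Gamma^-_{1/2}(k)=k\ln2$ around $g_\emptyset$, so the minimax regret stays bounded away from zero for all $m$.

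## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
- A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. Machine Learning, 2008.
- I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. NeurIPS, 2023.
- A. Barvinok, A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. Israel J. Math., 2007.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- B. Bollobás, A. Radcliffe. Defect Sauer results. J. Combin. Theory A, 1995.
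- C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.
- A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. JMLR, 2015.
- S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.
- S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
- H. Hu, Y. Yang, Q. Zhao, C. Zhang. The provable benefits of unsupervised data sharing for offline reinforcement learning. ICLR, 2023.
- A. Li, B. Boots, C.-A. Cheng. MAHALO: Unifying offline reinforcement learning and imitation learning from observations. ICML, 2023.
- E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. arXiv, 2022.
- T. Nguyen-Tang, R. Arora. On the statistical complexity of offline decision-making. arXiv:2501.06339, 2025.
- A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
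- X. Ren, T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- N. Zhivotovskiy, S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. Theoret. Comput. Sci., 2018.
- H. Zhu, P. Rashidinejad, J. Jiao. Importance weighted actor-critic for optimal conservative offline reinforcement learning. NeurIPS, 2023.
- J. Zhu et al. Semi-pessimistic reinforcement learning. arXiv:2505.19002, 2025.

## A Related Work

**Offline RL.** The Bellman error estimator is due to Antos et al. (2008), its constrained pessimistic use to Xie et al. (2021), and relative pessimism to Cheng et al. (2022). Our dynamics analysis follows these works and Li et al. (2023), and we claim no novelty for the exponent $1/2$ in $n$. We also do not claim that the dynamics term is optimal in the horizon or the class sizes. Nguyen-Tang and Arora (2025) give upper and lower bounds in terms of pseudo-dimension. Their lower bound constructs a hard class, whereas Theorem 4.5 applies to a given one.

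**Offline RL with learned rewards.** Hu et al. (2023) and J. Zhu et al. (2025) label the dynamics data with a pointwise lower bound on the reward. Ren and Xie (2026) obtain square-root rates for a penalized game of MAHALO's type under trajectory feedback. These works allow noisy labels, and our faster rates do not apply in that setting.

**Learning from exact labels.** The $1/m$ rate for finite and VC classes, up to logarithms, is classical (Blumer et al., 1989). Singleton stars are a one-sided, scaled form of the star sets of Hanneke and Yang (2015). The size of the largest star is a one-sided relative of the scaled graph dimension, which Attias et al. (2023) use to characterize learnability by worst-case empirical risk minimization. Zhivotovskiy and Hanneke (2018) bound the risk of consistent binary classifiers using the star number and local entropy. These results concern prediction, where an optimal learner can beat the worst consistent hypothesis. Theorem 4.5 shows that an offline decision maker gains at most a logarithmic factor over the worst-case guarantee from the version space.

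**Combinatorial tools.** Comparing a real-valued reward with $R$ produces a partial concept class, for which the Sauer–Shelah lemma fails (Alon et al., 2021). Alon et al. (2026) develop fractional covers for such classes. We instead use Lemma B.3, whose induction follows Pajor (1985) and whose stars are a form of strongly shattered sets (Bollobás and Radcliffe, 1995). In the lower bound, the random-weight inequality is a variant of one by Barvinok and Samorodnitsky (2007). The idea that a planted set from a spread distribution is hard to recover comes from Mossel et al. (2022).

## B Theoretical Analysis

Throughout, $V=V_{\max}$ and $\|w\|_n^2=\mathbb E_nw^2$.

### B.1 Concentration Analysis

**Lemma B.1.** Fix a bounded function $w(s,a)$. Suppose that, given $(s,a)$, the variable $\zeta(s,a,s')$ has mean zero and lies in an interval of length $b$. For any $\kappa>0$, with probability at least $1-\delta$,

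$$
\mathbb E_n[w\zeta]\le\kappa\|w\|_n^2+\frac{b^2\ln(1/\delta)}{8\kappa n}.
$$

*Proof.* With $\lambda=8\kappa/b^2$, Hoeffding's lemma gives $\mathbb E[e^{\lambda(w\zeta-\kappa w^2)}\mid s,a]\le1$. Multiply over the samples and apply Markov's inequality. ∎

**Lemma B.2.** Under realizability, with probability at least $1-2\delta$:

1. $\mathcal E(\pi',Q^{\pi'},R)\le16\epsilon_0$ for all $\pi'\in\Pi$.
2. $|\widehat{\mathcal L}_\iota(\pi',f)-\mathcal L_\iota(\pi',f)|=O(\sqrt{\epsilon_0})$ for all $\pi'\in\Pi$ and $f\in\mathcal F$.

Under completeness, for a fixed $\pi\in\Pi$, with probability at least $1-3\delta$:

3. Every $(f,g)$ with $\mathcal E(\pi,f,g)\le16\epsilon_0$ satisfies $\|\bar g+\mathcal P^\pi f-f\|_{2,\mu}^2=O(\epsilon_\mu)$.

*Proof.* Expanding the squares gives

$$
\mathcal E(\pi,f,g)=\sup_{w\in\mathcal F-f}\mathbb E_n\big[2w(y-f)-w^2\big]. \tag{3}
$$

*Part 1.* For $f=Q^{\pi'}$ and $g=R$, we have $y-f=\zeta:=y-\mathbb E[y\mid s,a]$, where $y\in[0,V]$. Replace $f$, $f'$ and $\pi'$ by nearest elements of the covers, in both $w=f'-f$ and $\zeta$. This changes $w$ by at most $2\eta V$ and $\zeta$ by at most $4\eta V$. It therefore changes $2w\zeta-w^2$ by at most $16\eta V^2$.

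Apply Lemma B.1 with $\kappa=1/2$ to all $N_{\mathcal F}^2N_\Pi$ triples. Then (3) is at most $16\eta V^2+V^2\ln(N_{\mathcal F}^2N_\Pi/\delta)/(2n)\le16\epsilon_0$.

*Part 2.* Apply Hoeffding's inequality on the covers. The approximation error is $O(\eta V)=O(\sqrt{\epsilon_0})$.

*Part 3.* Put $e=\bar g+\mathcal P^\pi f-f$, $\xi_f=\gamma f(s',\pi)-\mathcal P^\pi f$ and $\xi_g=g-\bar g$. Then $y-f=e+\xi_f+\xi_g$. The space is countable, so completeness gives a sequence in $\mathcal F$ that converges to $f+e$ pointwise on the support of $\mu$. Taking the limit in (3),

$$
16\epsilon_0\ge\|e\|_n^2+2\,\mathbb E_n[e(\xi_f+\xi_g)]. \tag{4}
$$

A subsequence stays within $\eta V$ of a single cover element $f_2$. Let $f_1$ and $g_1$ be cover elements nearest to $f$ and $g$, and set $w=f_2-f_1$. Then $|e-w|\le2\eta V$ on the support of $\mu$. Replacing $(e,f,g)$ by $(w,f_1,g_1)$ changes the right side of (4) by $O(\eta V^2)$.

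Apply Lemma B.1 with $\kappa=1/8$ to $-\xi_{f_1}$ with $b=V$, and to $-\xi_{g_1}$ with $b=R_{\max}$. Union bounds over the covers give, with probability at least $1-2\delta$,

$$
\tfrac12\|w\|_n^2\le16\epsilon_0+O(\eta V^2)+\frac{2V^2\ln(N_{\mathcal F}^2/\delta)+2R_{\max}^2\ln(N_{\mathcal F}^2N_{\mathcal G}/\delta)}n=O(\epsilon_\mu).
$$

Finally, $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ for $Z=w^2/V^2\in[0,1]$. So with probability at least $1-\delta$, all differences $w$ of cover elements satisfy $\|w\|_{2,\mu}^2\le2\|w\|_n^2+2V^2\ln(N_{\mathcal F}^2/\delta)/n$. Hence $\|e\|_{2,\mu}^2=O(\epsilon_\mu)$. ∎

### B.2 Auxiliary Lemmas

*Proof of Lemma 3.2.* In part 1, only subadditivity needs an argument. If $X=X_1\sqcup X_2$ and $T$ is a star in $X$, then $T\cap X_i$ is a star in $X_i$. So the count for $X$ is at most the product of the two counts.

For part 2, choose for each star $T$ a witness for $B=T$. Witnesses of distinct stars differ by at least $t$ at some point, so no ball of radius $t/3$ contains two of them. For the integral, use $\Gamma_t\le k$ below $t=3R_{\max}/k$ and the covering bound above it.

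In part 3, monotonicity in $t$ gives $\Phi\le\Psi_1$. Let $t_0=\sup\{t:\Gamma_t(k)>0\}$; if there is no such $t$, all quantities vanish. Then $\Phi\ge t_0\ln2/k$. Splitting the integral at $t_0/k$ gives

$$
\Psi_1\le\frac{t_0\ln2}{k}+\int_{t_0/k}^{t_0}\frac{\Phi}{t}\,dt\le(1+\ln k)\Phi .
$$

For values on the grid, $\Gamma_t$ is constant on $(0,R_{\max}/K]$, and we split there instead. ∎

The next lemma is the main step of the upper bound. Let $I$ be a finite set and $H\subseteq\{0,1,*\}^I$. For $\sigma\subseteq I$, let

$$
Z_\sigma(H)=\max\big\{(3/2)^{|h^{-1}(1)|}:\ h\in H,\ h=0\text{ on }\sigma\big\},
$$

with $\max\emptyset=0$. For $Y\subseteq I$, call $T\subseteq Y$ a *star of $H$ in $Y$* if, for every $B\subseteq T$, some $h\in H$ equals $1$ on $B$ and $0$ on $Y\setminus B$. Let $N_Y(H)$ be the number of these stars.

**Lemma B.3.** Let $\sigma$ contain each index independently with probability $1/2$, and let $Y$ do so with probability $1/4$. Then $\mathbb EZ_\sigma(H)\le\mathbb EN_Y(H)$.

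*Proof.* We use induction on $|I|$. For $I=\emptyset$, both sides equal $\mathbb 1\{H\ne\emptyset\}$. Otherwise fix $i\in I$. Let $H'$, $H_0$ and $H_1$ be the restrictions to $I\setminus\{i\}$ of, respectively, all $h\in H$, those with $h(i)=0$, and those with $h(i)=1$. Write $\sigma'=\sigma\setminus\{i\}$ and $Y'=Y\setminus\{i\}$.

If $i\in\sigma$, then $Z_\sigma(H)=Z_{\sigma'}(H_0)$. If $i\notin\sigma$, then $H_1\subseteq H'$ gives

$$
Z_\sigma(H)\le\max\{Z_{\sigma'}(H'),\tfrac32Z_{\sigma'}(H_1)\}\le Z_{\sigma'}(H')+\tfrac12Z_{\sigma'}(H_1).
$$

Therefore

$$
\mathbb EZ_\sigma(H)\le\tfrac12\mathbb EZ_{\sigma'}(H')+\tfrac12\mathbb EZ_{\sigma'}(H_0)+\tfrac14\mathbb EZ_{\sigma'}(H_1). \tag{5}
$$

If $i\notin Y$, then $N_Y(H)=N_{Y'}(H')$. If $i\in Y$, the stars that omit $i$ are exactly the stars of $H_0$ in $Y'$. The stars that contain $i$ correspond to the common stars of $H_0$ and $H_1$ in $Y'$. Every star of $H_0$ or $H_1$ is a star of $H'$, so there are at least $N_{Y'}(H_0)+N_{Y'}(H_1)-N_{Y'}(H')$ common stars. Therefore

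$$
\mathbb EN_Y(H)\ge\tfrac34\mathbb EN_{Y'}(H')+\tfrac14\mathbb E\big[2N_{Y'}(H_0)+N_{Y'}(H_1)-N_{Y'}(H')\big].
$$

After collecting terms, the coefficients are $\frac12,\frac12,\frac14$, exactly as in (5). The induction hypothesis completes the proof. ∎

**Lemma B.4 (Width of the reward version space).** Let $q$ be a nonnegative measure of mass at most $1$ with $q\le C\nu$, where $1\le C\le m$. Let $k=\lceil m/C\rceil$, $j\in\{1,2\}$, and $W=\sup_{g\in\mathcal G_R}\langle q,(R-g)_+^j\rangle$. Then $\mathbb EW\le24\Psi_j^-(k)$. Moreover, with probability at least $1-\delta$,

$$
W\le16\Psi_j^-(k)+\frac{8R_{\max}^j\ln(2/\delta)}k .
$$

The same statements hold for $(g-R)_+$ with $\Psi_j^+$.

*Proof.* The two signs are symmetric, so we treat the first. Adding a multiple of $C\nu-q$ to $q$, we may assume that $q$ is a probability measure. Fix $t>0$ and write $\Gamma=\Gamma_t^-(k)$. For a finite multiset $S$ of transitions, let

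$$
W_t(S)=\sup\{q(R-g\ge t):\ g\in\mathcal G,\ g=R\text{ on }S\}.
$$

This can only decrease when points are added to $S$. Write $W_t$ for its value on $\mathcal D_R$. We claim that

$$
\mathbb E\,e^{kW_t/8}\le2e^{2\Gamma}. \tag{6}
$$

Put $u=m/(2C)$, so that $k/4\le u\le k/2$. Extend the reward sample to an infinite i.i.d. sequence, and let $N\sim\operatorname{Poisson}(m/2)$ be independent of it. Markov's inequality gives $\Pr(N\le m)\ge1/2$. The first $N$ points form a Poisson process of intensity $m\nu/2\ge uq$, which we thin to a process $S$ of intensity $uq$. By monotonicity,

$$
\mathbb Ee^{uW_t/2}\le2\,\mathbb Ee^{uW_t(S)/2}.
$$

Let $S'$ be an independent copy of $S$, and let $K_g$ count its points where $R-g\ge t$. For fixed $g$, this count is Poisson, so $\mathbb E(3/2)^{K_g}=\exp(u\,q(R-g\ge t)/2)$. Hence

$$
\mathbb Ee^{uW_t(S)/2}\le\mathbb E\sup_{g=R\text{ on }S}(3/2)^{K_g}.
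$$

Given the superposition of $S$ and $S'$, each of its points belongs to $S$ independently with probability $1/2$. On these points, encode $g$ by $0$ where $g=R$, by $1$ where $g\le R-t$, and by $*$ elsewhere. Lemma B.3 bounds the last expectation by $\mathbb EN_Y$, where $Y$ is a Poisson process of intensity $uq/2$.

A point repeated in $Y$ belongs to no star. Together with Lemma 3.2, this gives $\ln N_Y\le\Gamma_t^-(|Y|)\le(1+|Y|/k)\Gamma$. Since $\Gamma/k\le\ln2$, we have $e^{\Gamma/k}-1\le2\Gamma/k$. Thus

$$
\mathbb EN_Y\le e^\Gamma\exp\big(\tfrac u2(e^{\Gamma/k}-1)\big)\le e^{3\Gamma/2}.
$$

As $u/2\ge k/8$, this proves (6).

Now $W\le\int_0^{R_{\max}}jt^{j-1}W_t\,dt$. If $\Gamma_t^-(k)=0$, then no $g$ lies $t$ below $R$ anywhere, so $W_t=0$. Otherwise $\Gamma_t^-(k)\ge\ln2$, and (6) with Jensen's inequality gives $\mathbb EW_t\le24\Gamma_t^-(k)/k$. Integration proves the bound on $\mathbb EW$.

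For the tail bound, let $\tau$ be the probability measure on $[0,R_{\max}]$ with density $jt^{j-1}/R_{\max}^j$. Jensen's inequality and (6) give

$$
\mathbb E\exp\int\big(kW_t/8-2\Gamma_t^-(k)\big)\,\tau(dt)\le2 .
$$

Markov's inequality finishes the proof. ∎

**Lemma B.5.** For any $\pi,f,g$, with $e=\bar g+\mathcal P^\pi f-f$,

$$
(1-\gamma)\big(J(\pi)-\iota J(\mu)\big)=\mathcal L_\iota(\pi,f)+\langle d^\pi-\iota\mu,e\rangle+\langle p^\pi-\iota p^\mu,R-g\rangle .
$$

*Proof.* For every policy $\tilde\pi$, telescoping gives $\mathbb E_{d^{\tilde\pi}}[f(s,\pi)-\mathcal P^\pi f(s,a)]=\mathcal L_0(\pi,f)$. Taking $\tilde\pi=\pi$ and then $\tilde\pi=\mu$,

$$
\langle d^\pi,e\rangle=\langle p^\pi,g\rangle-\mathcal L_0,\qquad \langle\mu,e\rangle=\langle p^\mu,g\rangle-\mathcal L_0+\mathcal L_1 .
$$

Substitute these into the right side of the claim. ∎

### B.3 Main Results

*Proof of Proposition 4.4.* Work on the event of Lemma B.2(1)–(2). There $(Q^{\pi'},R)$ is feasible for every $\pi'$. For either $\iota$ and any $\pi\in\Pi$, Lemma B.5 and the two optimality conditions in (2) give

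$$
\begin{aligned}
(1-\gamma)\big(J(\hat\pi)-\iota J(\mu)\big)&=\mathcal L_\iota(\hat\pi,Q^{\hat\pi})\\
&\ge\widehat{\mathcal L}_\iota(\hat\pi,f^{\hat\pi})-O(\sqrt{\epsilon_0})\\
&\ge\widehat{\mathcal L}_\iota(\pi,f^{\pi})-O(\sqrt{\epsilon_0})\\
&\ge\mathcal L_\iota(\pi,f^\pi)-O(\sqrt{\epsilon_0}).
\end{aligned} \tag{7}
$$

The argument is unchanged for a larger threshold. Take $\iota=1$ and $\pi=\mu$, and note that $\mathcal L_1(\mu,f)=0$ for every $f$. ∎

*Proof of Theorem 4.3.* Work on the events of Lemma B.2, which hold together with probability at least $1-5\delta$. Let $e^\pi=\bar g^\pi+\mathcal P^\pi f^\pi-f^\pi$. Subtracting (7) from Lemma B.5,

$$
(1-\gamma)\big(J(\pi)-J(\hat\pi)\big)\le O(\sqrt{\epsilon_0})+\underbrace{\langle d^\pi-\iota\mu,e^\pi\rangle}_{\text{(I)}}+\underbrace{\langle p^\pi-\iota p^\mu,R-g^\pi\rangle}_{\text{(II)}}. \tag{8}
$$

Write $d^\pi=\min(d^\pi,\rho)+d^\pi\setminus\rho$. By Definition 4.2 and Lemma B.2(3),

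$$
\text{(I)}\le\|e^\pi\|_{2,\rho}+\|e^\pi\|_{2,\mu}+\langle d^\pi\setminus\rho,e^\pi\rangle\le O(\sqrt{C_1\epsilon_\mu})+\langle d^\pi\setminus\rho,e^\pi\rangle .
$$

For (a), let $a_+$ and $a_-$ be the positive and negative parts of $p^\pi-\iota p^\mu$. Each has mass at most $1$, and $a_-=0$ when $\iota=0$. With $q_\pm=\min(a_\pm,C_2\nu)$,

$$
\text{(II)}\le\langle q_+,(R-g^\pi)_+\rangle+\langle q_-,(g^\pi-R)_+\rangle+\big\langle|p^\pi-\iota p^\mu|\setminus C_2\nu,|R-g^\pi|\big\rangle. \tag{9}
$$

Since $g^\pi\in\mathcal G_R$, Lemma B.4 with $j=1$ bounds the first two terms, except with probability $2\delta$.

For (b), we have

$$
\text{(II)}=\langle d^\pi-\iota\mu,\bar R-\bar g^\pi\rangle\le\sqrt{C_2}\,\|g^\pi-R\|_{2,\nu}+\big\langle|d^\pi-\iota\mu|\setminus\rho',|\bar R-\bar g^\pi|\big\rangle .
$$

Apply Lemma B.4 to both signs with $q=\nu$, $C=1$ and $j=2$. All events were combined by union bounds, so no independence between the datasets was used. ∎

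## C Lower Bound

For weights $(\ell_x)_{x\in X}$, write $\ell(T)=\sum_{x\in T}\ell_x$. Set $\theta=e^{-8}/2$.

### C.1 Technical Lemmas

The first lemma turns a large family of stars into a random star that has large weight but is unlikely to contain any given set.

**Lemma C.1.** Let $\mathcal T$ be a nonempty family of subsets of $X$ that is closed under taking subsets, where $|X|\le k$. There are integer weights $\ell_x\ge1$ and a random set $B\in\mathcal T$ such that, with $M=k+\ell(X)$,

$$
\Pr(B\supseteq T)\le e^{-8\ell(T)}\ \text{ for all }T\subseteq X,\qquad \frac{\mathbb E\,\ell(B)}{M}\ge\frac{\theta^2\ln|\mathcal T|}{3k}.
$$

*Proof.* Draw the weights independently, with $\Pr(\ell_x=i)=2^{-i}$ for $i\ge1$. Given the weights, let $U$ contain each $x$ independently with probability $e^{-8\ell_x}$. The variables $\xi_x=\ell_x\mathbb 1\{x\in U\}$ are i.i.d., and $\Pr(\xi_x=i)=\theta^i$ for $i\ge1$. We first show by induction on $|\mathcal T|$ that

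$$
F(\mathcal T):=\mathbb E\max_{T\in\mathcal T}\sum_{x\in T}\xi_x\ \ge\ \theta^2\ln|\mathcal T|. \tag{10}
$$

This is clear for $\mathcal T=\{\emptyset\}$. Otherwise choose $x$ in some member of $\mathcal T$. Let $\mathcal T_0=\{T\in\mathcal T:x\notin T\}$ and $\mathcal T_1=\{T\setminus\{x\}:x\in T\in\mathcal T\}$. Both families are nonempty and closed under subsets. Their sizes satisfy $n_1\le n_0$ and $n_0+n_1=|\mathcal T|$.

Put $v=\theta^2\ln(n_0/n_1)\ge0$. Conditioning on $\xi_x$, Jensen's inequality and the induction hypothesis give

$$
F(\mathcal T)\ge\mathbb E\max\{F(\mathcal T_0),F(\mathcal T_1)+\xi_x\}\ge\theta^2\ln n_0+\mathbb E(\xi_x-v)_+ .
$$

Since $\theta^2\ln(1/\theta)\le1$,

$$
\mathbb E(\xi_x-v)_+\ge\Pr(\xi_x=\lceil v\rceil+1)\ge\theta^{v+2}\ge\theta^2\frac{n_1}{n_0}\ge\theta^2\ln\Big(1+\frac{n_1}{n_0}\Big).
$$

This proves (10).

Let $B$ maximize $\ell(T)$ among the sets $T\in\mathcal T$ with $T\subseteq U$. Closure under subsets gives $\ell(B)=\max_{T\in\mathcal T}\sum_{x\in T}\xi_x$. Since $\mathbb EM\le3k$, inequality (10) yields

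$$
\mathbb E\Big[\ell(B)-\frac{\theta^2\ln|\mathcal T|}{3k}M\Big]\ge0 .
$$

Fix weights for which the conditional expectation is nonnegative. The second claim follows, and the first holds because $B\subseteq U$. ∎

**Lemma C.2.** Let $\ell$ and $B$ be as in Lemma C.1. Suppose an observation has law $Q_B$ given $B$, and some fixed law $Q_0$ satisfies $\mathrm{KL}(Q_B\|Q_0)\le2\ell(B)$ for all $B\in\mathcal T$. Then every possibly randomized estimate $\hat B\subseteq X$ satisfies

$$
\mathbb E\,\ell(B\triangle\hat B)\ge\tfrac12\mathbb E\,\ell(B).
$$

*Proof.* Let $\mathbb P$ be the joint law of $(B,\hat B)$. Let $\mathbb Q$ be their joint law when the observation is instead drawn from $Q_0$, independently of $B$. By data processing, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\mathbb E\ell(B)$. Under $\mathbb Q$,

$$
\mathbb E_{\mathbb Q}\big[e^{8\ell(B\cap\hat B)}\mid\hat B\big]\le\sum_{T\subseteq\hat B}e^{8\ell(T)}\Pr(B\supseteq T)\le2^{|\hat B|}\le e^{\ell(\hat B)} .
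$$

The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb P}h\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^h$. Applied to $h=8\ell(B\cap\hat B)-\ell(\hat B)$, it gives, under $\mathbb P$,

$$
8\,\mathbb E\ell(B\cap\hat B)\le2\,\mathbb E\ell(B)+\mathbb E\ell(\hat B).
$$

Substitute this into $\ell(B\triangle\hat B)=\ell(B)+\ell(\hat B)-2\ell(B\cap\hat B)$. ∎

### C.2 Proof of Theorem 4.5

Choose $X\subseteq\mathcal Z$ with $|X|\le k$ whose family $\mathcal T$ of $t$-stars, of the given sign, attains $\Gamma_t^\pm(k)$. Delete from $X$ the points that lie in no star. The members of $\mathcal T$ remain stars. For each $B\in\mathcal T$, fix a witness $g_B\in\mathcal G_0$. It equals $R_0$ on $X\setminus B$ and deviates from $R_0$ by at least $t$, in the given direction, on $B$. Take $\ell$, $M$ and the random set $B$ from Lemma C.1.

**The MDP.** The process starts at $x\in X$ with probability $\ell_x/M$. With the remaining probability $k/M$, it starts in an absorbing state $\bot$. At $x$, action $a\in\{0,1\}$ leads to the absorbing state $(x,a)$. Rewards are as follows.

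- A transition into $(x,1)$ has feature $x$.
- A transition into $(x,0)$ has known reward $R_0(x)-t/2$ for lower stars, and $R_0(x)+t/2$ for upper stars. This lies in $[0,R_{\max}]$ because $x$ belongs to a star.
- Every other transition has known reward $0$.

Let $\Pi$ contain all stationary policies and $\mathcal F$ all functions into $[0,V_{\max}]$. Then Assumption 4.1 holds for every reward in the class.

Put $a^\circ=0$ for lower stars and $a^\circ=1$ for upper stars. Under $g_B$, the optimal policy $\pi_B$ plays $a^\circ$ on $B$ and $1-a^\circ$ on $X\setminus B$. At every $x$, the other action loses at least $t/2$ per step.

The behavior policy plays $a^\circ$ with probability $1-\kappa$ at every $x$, where $\kappa=t/(8R_{\max})$. All policies named here act like $\mu$ in absorbing states, so their occupancies are at most $\mu/\kappa$. The dynamics dataset is drawn independently of $B$ and of the labels, so it serves only as a source of randomness.

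**The labels.** Let $p_a$ be the transition occupancy of the policy that plays $a$ at every $x$, and set

$$
\nu_0=\frac{p_0+p_1}{C_2}+\Big(1-\frac2{C_2}\Big)\delta_{(\bot,\bot)} .
$$

In instance $B$, the true reward is induced by $g_B$. The label distribution $\nu_B$ is $\nu_0$ conditioned on avoiding all transitions into $(x,1)$ with $x\in B$. The removed mass is $\ell(B)/(C_2M)\le1/2$.

On the support of $\nu_B$, the labels agree with those of $R_0$. Let $Q_B$ be the law of $\mathcal D_R$ in instance $B$, and let $Q_0$ be the law of $m$ draws from $\nu_0$ labeled by $R_0$. Since $m/C_2\le k\le M$,

$$
\mathrm{KL}(Q_B\|Q_0)=-m\ln\Big(1-\frac{\ell(B)}{C_2M}\Big)\le\frac{2m\,\ell(B)}{C_2M}\le2\ell(B).
$$

**The comparator.** For $\iota=0$ the stars are lower stars, and we take $\pi=\pi_B$. For $\iota=1$, let $\pi$ follow $\mu$ on $B$ and follow $\pi_B$ on $X\setminus B$.

In both cases $|p^\pi-\iota p^\mu|$ is at most $p_0+p_1$ and vanishes on the removed transitions. Hence $|p^\pi-\iota p^\mu|\le C_2\nu_B$. Also,

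$$
(1-\gamma)\big(J(\pi_B)-J(\pi)\big)\le\frac{\kappa R_{\max}\,\ell(B)}M=\frac{t\,\ell(B)}{8M}.
$$

**The regret.** Given the learner's output, let $\hat B$ contain each $x$ independently with probability $\hat\pi(a^\circ|x)$. Averaging over $B$ and the data, Lemma C.2 gives

$$
(1-\gamma)\,\mathbb E\big[J(\pi_B)-J(\hat\pi)\big]\ge\frac{t}{2M}\,\mathbb E\ell(B\triangle\hat B)\ge\frac t{4M}\,\mathbb E\ell(B).
$$

Subtracting the previous bound and using Lemma C.1,

$$
(1-\gamma)\,\mathbb E\big[J(\pi)-J(\hat\pi)\big]\ge\frac{t}{8M}\,\mathbb E\ell(B)\ge\frac{\theta^2}{24}\cdot\frac{t\,\Gamma_t^\pm(k)}k .
$$

Some instance $B$ attains at least this average. ∎

### C.3 Proof of Corollary 4.6

The first inequality is Theorem 4.5. The last inequality and the binary case follow from Lemma 3.2.

For the middle inequality, consider a problem built on $\mathcal G_0$ and a finite set $X$ of transitions. A transition with a known reward belongs to no star in $X$. Neither does a transition that shares its feature with another member of $X$. So $\phi$ maps the stars in $X$ injectively to stars in the feature set of $X$. The star entropies of $\mathcal G$ are therefore at most those of $\mathcal G_0$ at the corresponding center.

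Run (2) with $\eta=\delta=1/n$. In a finite problem the log covering numbers are $O(\ln n)$, with a constant depending on the problem, so $\epsilon_\mu\to0$. Use (8) and (9) with $\rho=d^\pi$, so that both off-support errors vanish. The failure event of Lemma B.2 adds at most $5R_{\max}/n$ to the expected normalized regret. By Lemma B.4, the remaining terms of (9) contribute at most

$$
24\big(\Psi_1^-(k)+\iota\Psi_1^+(k)\big)\le48\Psi^*
$$

in expectation. Letting $n\to\infty$ completes the proof. ∎
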